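# Symbolic Regression over exp, log, sin and π is Not Elementary

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic regression (SR) is NP-hard, and with a limit on model size it may seem to lie in NP. We show that it is far harder. We consider expression trees over $+,-,\times,\div,\exp,\log,\sin,\cos,1,\pi$, taken with their exact real values and without freely fitted constants. Every language decidable in elementary time reduces in linear time to SR with one feature and a constant size limit. If $2^x$ is also a primitive, SR with a size limit is TOWER-hard, and a promise version is TOWER-complete.

For labels $\pm1$ at the points $1,\dots,n$, we also study approximation. Even when a formula with $O(\log n)$ nodes fits exactly, no deterministic elementary-time algorithm always finds one with $o(n)$ nodes and mean squared error at most $0.99$. Yet if a formula with $s$ nodes fits exactly and meets a mild regularity condition, a randomized polynomial-time algorithm finds an exact fit with $O(s+\log n)$ nodes. No complexity assumption is used.

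## 1 Introduction

Symbolic regression (SR) searches for a formula that explains a set of measurements (Koza, 1994; Schmidt and Lipson, 2009). Given the positions of a damped oscillator, for instance, one hopes to obtain something like $\exp(-t)\sin(\pi t)$. The formula is assembled from a fixed set of primitives, and its size is limited so that a person can read it.

Virgolin and Pissis (2022) asked whether SR models can be computed exactly in polynomial time, and proved that SR is NP-hard. Their hard instances use addition as the only operation. They also argued that the decision problem is in NP, assuming that a non-recursive formula can be evaluated in polynomial time. This suggests that the difficulty of SR lies in the number of candidate formulas. With a size limit, exhaustive search should then take exponential time, and with a constant size limit it should take polynomial time.

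We show that both expectations fail for primitives that Virgolin and Pissis themselves give as examples: arithmetic, $\exp$, $\log$, $\sin$, $\cos$, $1$ and $\pi$. For these primitives, the answer to their question is negative whether or not P equals NP. No tower of exponentials of fixed height bounds the running time. With $2^x$ as a further primitive, we classify a promise version of the problem as TOWER-complete.

Two conditions apply throughout. First, formulas denote real functions, and running time is measured on Turing machines. Our instances involve enormous intermediate values, and if a formula is instead defined by its floating-point evaluation, the size-limited problem is in NP. Second, arbitrary real constants are not available at the price of one node. Section 4.4 explains why some such restriction is needed.

## 2 Background: Hardness of SR and the power of formulas

Exact SR algorithms typically enumerate the formulas up to a given size (Kammerer et al., 2020; Bartlett et al., 2024). The NP-hardness proof of Virgolin and Pissis (2022) is a reduction from unbounded subset sum. Song et al. (2024) argue for NP-completeness with richer primitives through a Steiner arborescence problem, and they too take the loss to be verifiable in polynomial time.

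That the sine and $\pi$ can express integrality goes back to Richardson (1968), who proved that questions such as the existence of a real root are undecidable. Those questions quantify over all real arguments. SR with a size limit concerns finitely many formulas at finitely many rational points.

Mazzanti (2002) and Marchenkov (2007) showed that a few integer operations, including the remainder, generate all Kalmár elementary functions. Prunescu et al. (2025) reduced the basis further. Cappallo (2026) deduced that these functions are given by complex exp-log terms with principal values. Our Lemma 2 is an approximate counterpart over the reals, where no branch cut is available. It makes formulas hard to *evaluate*. Hardness of SR needs more, since some other formula might fit the data.

We exclude other formulas with teaching sets in the sense of Goldman and Kearns (1995). Local tests of tree structure are familiar from the learning of read-once formulas (Bshouty et al., 1995). Here, however, a competing formula may repeat variables and may itself simulate a computer.

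Our approximation results adapt two ideas from Kolmogorov complexity. One is the Berry paradox argument (Chaitin, 1974). The other is the discovery of Bauwens and Zimand (2014, 2019) that short programs can be produced quickly with randomness, but not without it.

In summary, the published hardness results for SR that we know of stop at NP-hardness, and so give only conditional lower bounds.

## 3 Preliminaries

Let $E_0(z)=z$, $E_{k+1}(z)=2^{E_k(z)}$ and $\operatorname{tow}(k)=E_k(1)$. A language, or a function on $\mathbb N=\{0,1,\dots\}$, is *elementary* if it is computable in time $E_k(\text{input length})$ for some fixed $k$. Every elementary function of $z_1,\dots,z_r$ is bounded by some $E_k(z_1+\dots+z_r)$. The class TOWER allows time $\operatorname{tow}(e(\text{input length}))$ with $e$ elementary. Completeness for it is defined by elementary many-one reductions (Schmitz, 2016).

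We fix a universal machine with polynomial overhead. A program is a number $p$, with $|p|$ bits. *Bounded acceptance* asks whether $p$ accepts the input $0$ within $\operatorname{tow}(|p|)$ steps. It is TOWER-complete by padding.

**Definition 1.** *Formulas*

Let
$$\mathcal P_e=\{+,-,\times,\div,\exp,\log,\sin,\cos,1,\pi\},\qquad \mathcal P_2=\mathcal P_e\cup\{x\mapsto 2^x\}.$$
A formula over $\mathcal P$ is a tree built from $\mathcal P$ and variables. Its size $|f|$ is its number of nodes. It is undefined wherever a denominator is zero or a logarithm has a non-positive argument.

Every formula is continuous on its domain, which is open. The *loss* of $f$ on a data set $\mathcal D=\{(\mathbf x_i,y_i)\}_{i=1}^n$ is $\frac1n\sum_i(f(\mathbf x_i)-y_i)^2$. It is infinite if some $f(\mathbf x_i)$ is undefined.

**Definition 2.** *Scale and regularity*

The scale of $f$ at a point is the largest of the following: $2$, the absolute values of all nodes, and the reciprocal absolute values of all denominators and arguments of logarithms. If $\mathcal D$ has bit length $N$, then $f$ is regular on $\mathcal D$ if it is defined, with scale at most $E_{|f|}(N)$, at every observation.

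Regularity allows one exponentiation per node. It lets us prove upper bounds without testing transcendental numbers for zero.

**Definition 3.** *Decision versions of SR with a size limit*

The input consists of a rational data set $\mathcal D$, a size limit $s$ in unary, and a rational $\epsilon>0$. SR-Dec$(\mathcal P)$ asks whether some formula over $\mathcal P$ of size at most $s$ has loss at most $\epsilon$.

SR-Gap$(\mathcal P)$ asks the same under the promise that, among formulas of size at most $s$, either a regular one has loss at most $\epsilon$, or all have loss greater than $2\epsilon$.

Every lower bound for SR-Gap also holds for SR-Dec.

## 4 The results

Our main result is the following.

**Theorem 1.** *SR-Gap$(\mathcal P_2)$ is TOWER-complete, and bounded acceptance reduces to it in polynomial time. In particular, SR-Dec$(\mathcal P_2)$ is TOWER-hard.*

Section 4.1 shows that formulas can run programs, and Section 4.2 proves the theorem. Section 4.3 gives the results for one feature, which also hold over $\mathcal P_e$.

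### 4.1 Formulas can run programs

**Lemma 1.** *Let $f$ have scale $\kappa$ at a point of its domain. Suppose that each input, and the result of each operation, is perturbed by at most $\eta\le(9\kappa^3)^{-|f|-1}$. Then all operations remain defined, and each node changes by at most $(9\kappa^3)^{|f|}\eta$.*

*Proof.* Within distance $1/(2\kappa)$ of its arguments, each operation is defined and has Lipschitz constant at most $8\kappa^3$. The claim follows by induction from the leaves. ∎

Interval arithmetic therefore gives an *evaluator* that processes all formulas of size at most $s$ on $\mathcal D$ in time $E_{s+O(1)}(N+r)$. For each formula, it either gives up or returns values certified to within $2^{-r}$. It gives up when its enclosures fail to certify scale at most $2E_s(N)$, which never happens for a regular formula.

Call a formula *tame* on a set of integer tuples if it is defined there and its scale is bounded by an elementary function.

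**Lemma 2.** *For every elementary $F:\mathbb N^r\to\mathbb N$ there is a formula $\Phi(\mathbf z,M)$ over $\mathcal P_e$ that is tame and satisfies*
$$|\Phi(\mathbf z,M)-F(\mathbf z)|\le 1/M$$
*for $\mathbf z\in\mathbb N^r$ and integers $M\ge1$. For every elementary $A\subseteq\mathbb N^r$, some tame formula equals exactly $1$ on $A$ and $-1$ on $\mathbb N^r\setminus A$.*

*Proof.* We use the following theorem (Mazzanti, 2002; Marchenkov, 2007; see also Prunescu et al., 2025). Every elementary function is obtained by substitution from variables, natural constants, $u+v$, $uv$, $2^u$ and $u\bmod v$, where $u\bmod 0=u$.

All of these except the remainder have exact tame formulas. The sign of $t\ne0$ is also available, as $\operatorname{sgn}t=t/\exp(\log(t\cdot t)/2)$. For the remainder, we claim that for integers $u\ge0$, $v\ge1$ and $M\ge3$,
$$\left|\,v+\frac1M\log_2\sin\!\left(\frac{2\pi\,2^{Mu}}{2^{Mv}-1}\right)-(u\bmod v)\right|\le\frac3M.\tag{1}$$
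Put $w=u\bmod v$. Since $2^{Mu}\equiv2^{Mw}\pmod{2^{Mv}-1}$, the sine equals $\sin\theta$, where
$$\theta=\frac{2\pi\,2^{Mw}}{2^{Mv}-1}\in\left(0,\frac{2\pi}7\right].$$
From $2\theta/\pi\le\sin\theta\le\theta$ we get $4\cdot2^{M(w-v)}\le\sin\theta\le8\cdot2^{M(w-v)}$. This proves (1) and tameness. Replacing $M$ by $3M$ gives the required accuracy. To include $v=0$, put $o=(1-\operatorname{sgn}(2v-1))/2$ and use $u\bmod v=(u\bmod(v+o))+ou$.

Now let $F=F_0(F_1,F_2)$, where $F_i$ has the formula $\Phi_i$. The scale $\kappa$ of $\Phi_0$ at $(F_1(\mathbf z),F_2(\mathbf z),2M)$ has an elementary bound. Hence, for some fixed $k$,
$$M^*=E_k(z_1+\dots+z_r+M)\ge2M(9\kappa^3)^{|\Phi_0|+1}.$$
The integer $M^*$ has an exact tame formula. By Lemma 1, the formula $\Phi_0(\Phi_1(\mathbf z,M^*),\Phi_2(\mathbf z,M^*),2M)$ is tame and within $1/M$ of $F$. Unary substitution is the same.

For the last claim, let $F$ be the indicator of $A$ and take $\operatorname{sgn}(2\Phi(\mathbf z,4)-1)$. ∎

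In particular, one fixed tame formula $U(p,x,T)$ equals $1$ if $p$ accepts $x$ within $T$ steps, and $-1$ otherwise.

**Lemma 3.** *Given $p$ and $k$, one can construct in time polynomial in $|p|+k$ a formula $f(x)$ over $\mathcal P_e$ of size $O(|p|+k)$ that equals $U(p,x,\operatorname{tow}(k))$ on $\mathbb N$. It is regular on every data set with features in $\mathbb N$.*

*Proof.* Write $p$ by Horner's rule in base two. Write $\operatorname{tow}(k)$ by $k$ applications of $z\mapsto\exp(z\log(1+1))$. Substitute both into $U$. The scale is at most $E_{|p|+k+O(1)}(N)$, so padding with $O(|p|+k)$ multiplications by $1$ makes the formula regular. ∎

### 4.2 Proof of Theorem 1

The evaluator decides SR-Gap in time $E_{s+O(1)}(\text{input length})$, so the problem is in TOWER.

For hardness, let $p$ be a program and $h=|p|$. We may assume that $h$ is large. We build a formula $g$ that can run $p$ for $\operatorname{tow}(h)$ steps, together with easily computed observations of $g$. We then show that every formula of size at most $|g|$ that fits these observations must run $p$ too. In this proof, *bounded* and *constant* mean independent of $p$ and of the competing formula.

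**The formula.** Start from $U(p,0,T)$, with $p$ and $T$ as variables. Give each variable occurrence a fresh name, and add a further fresh variable to the value of every node. The result is a fixed formula $G(t_1,\dots,t_m)$ in which each variable occurs once. Setting each $t_j$ to the appropriate one of $p$, $T$, $0$ recovers $U(p,0,T)$.

There is a rational point $\boldsymbol\tau$ at which all partial derivatives of $G$ are nonzero. Indeed, choose the added variables so that all the new sums equal $1$. Each operation has nonzero partial derivatives when its arguments are $1$. Now apply the chain rule and move to a nearby rational point.

Put $K=|G|+4m$, $\sigma=mh+K+1$ and $L=9\sigma$. A *wire* is a map
$$W(v)=(\cdots((v\,a_1+b_1)\,a_2+b_2)\cdots)\,a_L+b_L$$
with its own $2L$ variables. A *chain* starts from $v_0=1$ and computes $v_i=W_i(2^{v_{i-1}})$ for $i=1,\dots,h$. Take $m$ chains on disjoint variables, with outputs $T_1,\dots,T_m$, and let
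$$g=G(T_1\alpha_1+\beta_1,\ \dots,\ T_m\alpha_m+\beta_m).$$
We call the variables $\alpha_j,\beta_j$ the *caps*. *Above* always means closer to the root. There are $d=2Lmh$ wire variables, and
$$|g|=2d+mh+K.$$

**The data.** In the *base setting*, every wire has $a_1=-1$, all other $a_i=1$, and all $b_i=0$. Each level of a chain then computes $v\mapsto-2^v$. The values passing through the wires have absolute value in $[1/4,\,0.85]\cup\{2\}$.

A *near setting* changes at most $R$ wire variables of the base setting, to values in a finite set $V\subset\mathbb Q$. At near settings, all values in the chains are bounded by an integer constant $B$. This holds because two consecutive unchanged levels map $\mathbb R$ into $[-1,0]$, and any $2R+2$ consecutive levels contain such a pair.

Let $Q\ni\boldsymbol\tau$ be a finite set of rational points in the domain of $G$. Choose a rational $\rho>0$ such that $G$ is defined within distance $2\rho$ of $Q$, and its partial derivatives are nonzero within distance $\rho$ of $\boldsymbol\tau$. Distances are in the maximum norm, and these neighborhoods are closed.

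Consider every near setting together with every choice of caps from a finite set $V'\subset\mathbb Q$. Keep the point if the argument of $G$ is within $\rho$ of $Q$, and discard it if that distance exceeds $2\rho$. Either decision is allowed in between. The kept points are the *tests*. Label each test with the value of $g$ to within $2^{-2h^2}$. There are polynomially many tests. Since $g$ has bounded scale on them, they and their labels can be computed in polynomial time.

We choose $Q,R,V,V'$ large enough to contain all points used below. These choices depend only on $G$. They are made in the order $Q$, $\rho$, $(R,V)$, $B$, $V'$, and are built into the reduction. We need only their existence.

Add one *final observation*, with label $1$. It has all $a_i=1$ and $b_i=0$, so that $T_j=\operatorname{tow}(h)$. Its caps are chosen so that $g=U(p,0,\operatorname{tow}(h))$ there. Set $s=|g|$ and $\epsilon=2^{-4h^2}$.

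If $p$ accepts in time, then $g$ has loss at most $\epsilon$. It is regular, since its scale is at most $\operatorname{tow}(h+O(1))$.

Conversely, let $|f|\le s$ and let $f$ have loss at most $2\epsilon$. Then $f$ is defined at all observations, and
$$|f-g|\le2^{-h^2}\quad\text{at every test.}\tag{2}$$
We will show that $f=g$ at the final observation.

**Step 1: Collisions.** A *collision* is a pair of near settings at which $f$ has equal values, for all caps for which both are defined. Two near settings are *visibly different* if some chain has a node such that:

- their values at this node differ by at least $2^{-h}$;
- on the variables of the chain above this node, they agree and give no $a$-variable the value $0$.

No collision is visibly different. Indeed, the outputs $T_j$ of that chain would differ by at least $2^{-O(h)}$. Take $\alpha_j=\rho/B$, all other $\alpha_i=0$, and $\boldsymbol\beta=\boldsymbol\tau$. This gives two tests at which $g$ differs by at least $2^{-O(h)}$, contradicting (2). Such caps also show that no near setting can force a denominator of $f$ to vanish.

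Moving an $a$-variable from its base value to $0$, or a $b$-variable to $1$, is visible. So every wire variable occurs in $f$. Call it *clean* if it occurs exactly once. A *source* is a unary node, or a leaf that is not a clean variable.

Suppose that $r$ wire variables are repeated, and that $f$ has $u$ unary nodes and $\lambda\ge2r$ source leaves. Then
$$|f|=2(d-r+\lambda)-1+u\ge2d-1+\lambda+u.$$
Hence **$f$ has at most $\sigma$ sources**.

We need two facts about symmetries.

*(A) No two clean variables $y,z$ enter $f$ only through $y+z$, or only through $y-z$.*

Suppose they do, and name them so that $y$ is not above $z$ in the chain of $z$. Any shift of $z$ can be compensated by a shift of $y$.

- If $z$ is an $a$-variable, shift it from its base value to $0$.
- If $z=b_i$ and $y\ne a_i$, set $a_i=0$ and shift $z$ by $1$.
- If $z=b_i$ and $y=a_i$, shift $z$ by $1$ at the base setting. The value after $b_i$ changes by $1\pm v$, where $|v|\le0.85$ or $|v|=2$.

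Each case gives a visible collision.

*(B) If negating all members of a set $Y$ of two or three clean variables leaves $f$ unchanged, then $Y=\{a_i,b_i,a_{i+1}\}$ within one wire.*

Let $z$ be the highest member of $Y$ in some chain. If $z=b_i$, the negation is visible when $a_i=0$ and $b_i=1$. So $z$ is an $a$-variable. The negation is then visible whenever the value entering $z$ keeps its sign and stays bounded away from zero.

This happens if $z$ is first in its wire, since the entering value is then at least $2^{-B}$. So $z=a_{i+1}$ with $i\ge1$. It also happens if $b_i\notin Y$, by setting $a_i=0$ and $b_i=1$. It happens at the base setting if $Y$ has no second $a$-variable. Hence $Y=\{a,b_i,a_{i+1}\}$ for an $a$-variable $a$.

Suppose $a\ne a_i$. Use the base setting, changed to $a_{i-1}=0$, $b_{i-1}=1$ if $i>1$. The value entering $a_i$ is at least $2^{-B}$ both before and after the negation, so the negation is again visible. This proves (B).

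**Step 2: Every wire leaves a trace in $f$.** A clean variable is never a denominator, since it can be set to $0$. By (A) and (B), two clean variables are never siblings.

Call a binary node with a clean child an *attachment* of that variable. It is *additive* if its operation is $+$ or $-$, and *multiplicative* otherwise. A *run* is a maximal path of attachments. By (A) and (B), the two types alternate along a run.

Let $y_1,y_2,y_3$ be attached consecutively, going upward, with $y_1$ and $y_3$ multiplicative. Negating all three preserves $f$, so they form a set $\{a_i,b_i,a_{i+1}\}$. Setting $y_3=0$ makes $f$ independent of the other two. But a change of $a_i$ is visible when $b_i=0$, and a change of $b_i$ is visible when $a_i=0$. Thus $y_3=a_{i+1}$. If $y_1$ is itself the top of such a triple, then it is an $a$-variable, so $(y_1,y_2)=(a_i,b_i)$.

A *link* is a pair $(a_i,b_i)$ of one wire such that $a_i$ is attached multiplicatively and $b_i$ is attached additively directly above it. We have shown that all but at most five variables of a run belong to links. Moreover, all links of a run belong to one wire.

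Contract all attachments. Each remaining leaf is a source or the child of a unary node. So the remaining tree has at most $\sigma$ leaves and $3\sigma$ nodes, and there are at most $3\sigma$ runs. At most $15\sigma+\sigma<2L$ wire variables therefore lie outside links. Hence **every wire contains a link**.

At a link $c=(a,b)$, the formula $f$ computes $\pm(\varphi_c\,a+b)$. Here $\varphi_c=\pm w^{\pm1}$, where $w$ is the sibling of $a$. We call $\varphi_c\,a+b$ the *output* of $c$. It equals $b$ when $a=0$.

Deleting the four nodes of each link cuts $f$ into *pieces*: one at the root and one under each link. We regard a link as a leaf of the piece above it. Such a leaf is not a source.

**Step 3: All pieces have bounded size.** A source-free subtree of a piece that has no link leaf is a single variable. One that has exactly one link leaf is called a *twig*. It consists of that link and at most five attachments.

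A twig contains no division, since its lowest denominator would vanish when all its variables, including those of its link, are $0$. For the same reason, a twig is not a denominator. To *activate* a twig, set the $a$ of its link to $0$ and its other attached variables to $1$. Its value becomes $\pm b$ plus a bounded integer, so we control it through $b$.

*(C) There is no collision in which a bounded, nonempty set of twigs is activated, the $b$ of each of their links changes, nothing else changes, and no other $a$-variable is zero.*

Indeed, in any chain that contains one of these links, the change at the highest of them is visible.

Each of $+,-,\times,\div$ takes equal values at two argument pairs that differ in both entries. By (C), two twigs are therefore never siblings. So every source-free subtree of a piece is a variable or a twig.

A *spine* is a path of binary nodes in a piece, each having a source-free child off the path. We claim that a spine has at most ten twigs among these side children.

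Otherwise, take a segment that runs from one twig to the tenth twig above it. Its length is bounded, since at most five variables are attached between consecutive twigs. Set all variables of its side children to $0$. Then its lowest $\times$ or $\div$ node vanishes, and so does every higher node of the segment. So the segment has at most one division. Hence there are five consecutive twigs with no division at or between them.

Set the single variables between these five twigs to $1$. Between consecutive twigs, the spine then applies a map $w\mapsto\pm w+k$ with $k$ a bounded integer. If two consecutive twigs are joined to the spine by $+$ or $-$, shifts of their values can cancel, contradicting (C). Otherwise there are three consecutive twigs of which the first and last are factors. Denote their values, up to sign, by $r_1,r_2,r_3$. The spine computes
$$(wr_1+r_2+k)\,r_3\qquad\text{or}\qquad((wr_1+k)\,r_2+k')\,r_3 .$$
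In the first case, negate $r_1$, $r_2+k$ and $r_3$. In the second case there are three possibilities.

- If $k=0$, activate and negate only $r_1,r_2$.
- If $k'=0$, activate and negate only $r_2,r_3$.
- If $kk'\ne0$, take $r_1=k+k'/r_2$ and $r_3=1/(kr_2+k')$. The result is $w+1$ for every admissible $r_2$, and changing $r_2$ changes all three values.

Each case contradicts (C). This proves the claim, so spines have bounded length.

Consider a piece with $e$ sources. The nodes that have a source in their subtree consist of the sources, fewer than $e$ further branching nodes, and $O(e)$ spines. All other nodes lie in variables or twigs hanging from these. If $e=0$, the piece is itself a variable or a twig. So the piece has size $O(e+1)$.

In each wire, choose a link that has no link of the same wire beneath it in $f$. The piece under it is not a clean variable, since clean variables are not siblings. It is not a twig, since the link of that twig would lie in the same run, and hence in the same wire. So it contains a source.

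We have found $mh$ distinct pieces with a source, while $f$ has at most $mh+K+1$ sources. Every piece therefore has at most $K+2$ sources, and **its size is bounded in terms of $G$ alone**.

**Step 4: The pieces agree with those of $g$.** Cut $g$ at the same links, and let $\psi_c$ be the value entering $c$ in $g$. For the root, let $\varphi_c$ and $\psi_c$ be the functions computed by the two root pieces. We regard $\varphi_c$ and $\psi_c$ as functions of independent real *inputs*, namely the variables outside links and the outputs of links.

*(D) For the root and for every link $c$, we have $\varphi_c=\psi_c$ wherever both are defined.*

First note that a link $c'$ beneath a link $c$ in $f$ is also beneath $c$ in $g$. Otherwise, setting the $a$ of $c$ to $0$ and changing the $b$ of $c'$ would be a visible collision.

We prove (D) by induction from the root of $g$ downward. Let $S$ consist of the inputs of $\varphi_c$, the link inputs of $\psi_c$, and the caps. If $\psi_c$ has any other variable, add one such variable $y$ to $S$. Let $\psi_c^S$ be $\psi_c$ with the variables outside $S$ at their base values.

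The set $S$ has bounded size. Since every wire has a link, $\psi_c$ contains at most one of the exponentiations of the chains. Base values contribute only identities and sign changes. Up to renaming inputs, the pair $(\varphi_c,\psi_c^S)$ thus belongs to a finite family that depends only on $G$.

For every pair in this family that disagrees somewhere on its common domain, fix a rational point of disagreement with no zero coordinate. This is possible because the functions are continuous and their domains are open. At these finitely many points, the disagreement is at least a positive constant.

Suppose that our pair disagrees, and let $\mathbf z$ be its fixed point of disagreement. Start from the base setting and give the variables in $S$ their values from $\mathbf z$. For each link in $S$, set $a=0$ and set $b$ to its value from $\mathbf z$.

If $c$ is the root, then $f=\varphi_c(\mathbf z)$ and $g=\psi_c^S(\mathbf z)$ at this point. The argument of $G$ is one of finitely many rational points, which we include in $Q$. This contradicts (2).

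Now let $c$ be a link of chain $j$. All links in $S$ lie beneath $c$ in $g$. Elsewhere no $a$-variable is zero, and no $\alpha_i$ is zero. So, within a wire and its cap, whatever follows a link that is not beneath $c$ is an invertible affine map. We make the following adjustments.

1. In every other chain $i$, set $a=0$ at the highest link, and choose its $b$ so that $t_i=\tau_i$.
2. At $c$, choose $a\ne0$ and $b$ so that the wire of $c$ outputs a number in $[-1,0]$ for both entering values $\varphi_c(\mathbf z)$ and $\psi_c^S(\mathbf z)$.
3. In each higher wire of chain $j$ that meets $S$, use one link to restore the map $v\mapsto-v$. The output $v$ of the chain now lies in $[-1,0]$.
4. Readjust one link of the top wire, using $c$ itself if it lies there, so that $t_j$ becomes $\tau_j+\rho v$.

These are boundedly many changes, with rational values from a finite set. So the resulting point is a test.

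Let $\Psi(u)$ be the value of $g$ at this test when the value entering $c$ is replaced by $u$. Between $\varphi_c(\mathbf z)$ and $\psi_c^S(\mathbf z)$ we have $|\Psi'|\ge2^{-O(h)}$. By construction, $g=\Psi(\psi_c^S(\mathbf z))$. The induction hypothesis, applied to the links above $c$ and then to the root, gives $f=\Psi(\varphi_c(\mathbf z))$. This contradicts (2).

Hence $\varphi_c=\psi_c^S$ on their common domain. It remains to see that no extra variable $y$ was added. If one was, then $\partial\psi_c^S/\partial y$ vanishes on that open set.

For a link, the set is nonempty, while $\psi_c^S$ is everywhere analytic and depends on $y$. This is impossible. For the root, the set contains a point with $\boldsymbol\alpha=\mathbf 0$ and $\boldsymbol\beta=\boldsymbol\tau$. Near this point the derivative is $\partial_jG\cdot\alpha_j\cdot\partial T_j/\partial y$, where $j$ is the chain of $y$. The last factor is a nonzero polynomial in the inputs, so the derivative does not vanish identically. Thus $\psi_c^S=\psi_c$, which proves (D).

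**Step 5: The final observation.** Both $f$ and $g$ are defined at the final observation. Apply (D) to the links of each chain from the bottom up. This shows that every link has the same output in $f$ as in $g$. Applying (D) to the root gives $f=g=U(p,0,\operatorname{tow}(h))\in\{-1,1\}$. The label is $1$ and the loss is at most $2\epsilon<1/n$, so this value is $1$. Hence $p$ accepts in time. ∎

### 4.3 One feature

In this section, $\mathcal P$ is either $\mathcal P_e$ or $\mathcal P_2$. Prefix notation shows that there are at most $2^{4\ell}$ formulas in one variable of size at most $\ell$.

**Theorem 2.** *Every elementary language reduces in linear time to SR-Gap$(\mathcal P)$ with one feature, where the size limit and the number of observations depend only on the language. Hence SR-Dec$(\mathcal P)$ is not elementary, and in particular it is not in NP.*

*Proof.* View the language as a set $A\subseteq\mathbb N$. Let $\chi$ be its $\pm1$-valued formula from Lemma 2, padded so as to be regular, and let $s=|\chi|$.

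Consider each of the finitely many formulas $f$ of size at most $s$. If there is a $z\in\mathbb N$ at which $f$ is undefined or $|f(z)-\chi(z)|\ge1$, put one such pair $(z,\chi(z))$ into a fixed set $\mathcal D_0$.

The reduction appends $(x,1)$ to $\mathcal D_0$ and sets $\epsilon=1/(3n)$. If $x\in A$, then $\chi$ has loss $0$. If $x\notin A$, every formula of size at most $s$ either is undefined or errs by at least $1$ on $\mathcal D_0$, or is negative at $x$. Its loss is then at least $1/n>2\epsilon$. The last claim follows from the time hierarchy theorem. ∎

Theorems 1 and 2 concern decision problems. They do not directly bound the time needed to *produce* a model, since we cannot check a model quickly. We now treat that task, and allow a very poor approximation.

Identify $\mathbf y\in\{-1,1\}^n$ with the data set $\{(i,y_i)\}_{i=1}^n$. The zero function has loss $1$ on it. Call $\mathbf y$ *$s$-simple* if a regular formula of size at most $s$ has loss $0$. A *$\delta$-model* is a formula of size at most $\delta^2n/32$ and loss at most $1-\delta$.

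**Theorem 3.** *There is a constant $C$ with the following property. Fix a rational $\delta\in(0,1)$ and an algorithm that receives $\mathbf y$ and $s$. Let $n$ be sufficiently large, let $C\log_2n\le s\le\delta^2n/32$, and allow $\operatorname{tow}(\lfloor s/C\rfloor)$ steps.*

*(a) If the algorithm is deterministic, it fails to return a $\delta$-model for some $s$-simple $\mathbf y$.*

*(b) Even if it is randomized, it cannot distinguish, with success probability $2/3$, the $s$-simple vectors from those that have no $\delta$-model.*

*Proof.* Let $k=\lfloor s/C\rfloor$, so that $k\ge\lfloor\log_2n\rfloor$. Below we describe vectors by programs that contain the algorithm, $\delta$, $n$, $s$, $k$ and a bounded index. For large $n$, these programs have length $O(\log n)$ with an absolute implied constant. They compute any entry of the vector within $\operatorname{tow}(k+2)$ steps. By Lemma 3, the vectors have regular formulas of size $O(k)$. They are therefore $s$-simple if $C$ is large enough.

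Suppose that a formula with value vector $\mathbf v$ has loss at most $1-\delta$ on $\mathbf y$. Then $\mathbf v\ne\mathbf 0$ and $2\langle\mathbf y,\mathbf v\rangle\ge\delta n+\|\mathbf v\|^2$, so
$$\langle\mathbf y,\mathbf v\rangle\ge\sqrt{\delta n}\,\|\mathbf v\|.\tag{3}$$

(a) Simulate the algorithm for $\operatorname{tow}(k)$ steps on all $2^n$ vectors. If it ever fails to return a formula of size at most $\delta^2n/32$, the first such vector is $s$-simple and we are done.

Otherwise, some formula is returned for at least $2^{n-\delta^2n/8}$ vectors. Take the first such formula. Among its vectors, greedily select $r=\lfloor2/\delta\rfloor+1$ whose pairwise inner products are at most $\delta n/2$. This succeeds for large $n$, because by Hoeffding's inequality each choice excludes at most $2^ne^{-\delta^2n/8}$ vectors.

All the selected vectors $\mathbf y^1,\dots,\mathbf y^r$ are $s$-simple. If the returned formula were a $\delta$-model for each of them, (3) would give
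$$r^2\delta n\le\|\mathbf y^1+\dots+\mathbf y^r\|^2\le rn+r^2\delta n/2 .$$
This contradicts $r>2/\delta$.

(b) By (3) and Hoeffding's inequality, a formula is a $\delta$-model for at most a fraction $e^{-\delta n/2}$ of all vectors. Since $2^{\delta^2n/8}e^{-\delta n/2}<1$, some vector has no $\delta$-model. A correct algorithm thus declares some vector to have no $\delta$-model with probability above $1/2$. The first such vector can be found by trying all random strings. It is therefore $s$-simple, and the algorithm errs on it. ∎

The evaluator solves both tasks of Theorem 3 in time $\operatorname{tow}(O(s))$. So the height of the tower is optimal up to a constant factor. The restriction to deterministic algorithms in (a) is also necessary.

**Theorem 4.** *A randomized polynomial-time algorithm, given $s$ in unary and an $s$-simple $\mathbf y\in\{-1,1\}^n$, returns a formula of size $O(s+\log n)$ that has loss $0$ with probability at least $0.99$.*

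*Proof.* We use fingerprints modulo a prime, as in Bauwens and Zimand (2019). Imagine running the evaluator at the points $1,\dots,n$ on all formulas of size at most $s$, with accuracy $1/2$ and with $N$ the largest bit length of such a data set. Let $\mathcal Y$ be the list of resulting sign vectors, read as $n$-bit integers. It contains $\mathbf y$ and has at most $2^{4s}$ members. It can be computed from $n$ and $s$ in time $\operatorname{tow}(O(s+\log n))$.

The algorithm does not compute $\mathcal Y$. It draws a random prime $q<2^b$, where $b=O(s+\log n)$ is chosen so that there are at least $200\,n\,2^{4s}$ such primes. Rejection sampling does this in polynomial time, with failure probability at most $1/200$. The difference of two distinct $n$-bit integers has at most $n$ prime factors. So, except with probability $1/200$, no other member of $\mathcal Y$ is congruent to $\mathbf y$ modulo $q$.

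The algorithm now writes a program that contains $n$, $s$, $q$ and $\mathbf y\bmod q$. On input $i$, this program computes $\mathcal Y$, finds the first member with that residue, and accepts if its $i$th entry is $1$. Lemma 3 turns the program into the required formula. ∎

The algorithm is fast because it leaves the search to whoever evaluates its output. Thus, for these primitives, guarantees on size and accuracy do not by themselves make a model usable.

### 4.4 Constants

Virgolin and Pissis also consider a primitive $\mathfrak R$ that supplies any real constant. For our primitives, it matters how such constants are counted.

**Corollary 1.** *The lower bounds of Theorems 1–3 remain true if any fixed finite set of real constants is added to the primitives, with $32$ replaced by a larger constant. If every real constant is available as a single node, then there is an $s_0$ such that every $\mathbf y\in\{-1,1\}^n$, for every $n$, is fitted exactly with $s_0$ nodes.*

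*Proof.* In Theorem 1, the new constants are sources, and the family in Step 4 remains finite. Theorems 2 and 3 use only that there are $2^{O(\ell)}$ competing formulas of size at most $\ell$. For the second claim, take $U(p,x,T)$, where the program $p$ looks up the label in a table and $T$ bounds its running time. ∎

The first claim covers, for example, all finite double-precision numbers. The second is an instance of the known fact that real parameters can store a whole data set (Boshernitzan, 1986; Laczkovich and Ruzsa, 2000; Piantadosi, 2018).

## 5 Conclusion

We proved that SR with a size limit has no elementary-time algorithm over arithmetic, $\exp$, $\log$, $\sin$, $\cos$, $1$ and $\pi$, when formulas take their exact real values. With $2^x$ added, its promise version is TOWER-complete. For $\pm1$ labels at $1,\dots,n$ that have a short regular formula, even a crude approximation takes tower time deterministically, while randomness gives a nearly shortest exact fit in polynomial time.

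Three questions remain. We do not know whether the lower bounds hold without $\pi$, which (1) needs to enormous precision. Over $\mathcal P_e$ we proved tower-time lower bounds, but not TOWER-hardness. Finally, we give no upper bound for SR-Dec without the promise, since that problem involves exact comparisons of transcendental numbers.

## References

D. J. Bartlett, H. Desmond, and P. G. Ferreira. Exhaustive symbolic regression. *IEEE Transactions on Evolutionary Computation*, 2024.

B. Bauwens and M. Zimand. Linear list-approximation for short programs (or the power of a few random bits). *Conference on Computational Complexity*, 2014.

B. Bauwens and M. Zimand. Universal almost optimal compression and Slepian-Wolf coding in probabilistic polynomial time. arXiv:1911.04268, 2019.

M. Boshernitzan. Universal formulae and universal differential equations. *Annals of Mathematics*, 124, 1986.

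N. H. Bshouty, T. R. Hancock, and L. Hellerstein. Learning arithmetic read-once formulas. *SIAM Journal on Computing*, 24, 1995.

T. Cappallo. Tag-system computation using only powers and principal logarithms. arXiv:2609.10592, 2026.

G. J. Chaitin. Information-theoretic limitations of formal systems. *Journal of the ACM*, 21, 1974.

S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50, 1995.

L. Kammerer, G. Kronberger, B. Burlacu, S. M. Winkler, M. Kommenda, and M. Affenzeller. Symbolic regression by exhaustive search. *Genetic Programming Theory and Practice XVII*, 2020.

J. R. Koza. Genetic programming as a means for programming computers by natural selection. *Statistics and Computing*, 4, 1994.

M. Laczkovich and I. Z. Ruzsa. Elementary and integral-elementary functions. *Illinois Journal of Mathematics*, 44, 2000.

S. S. Marchenkov. Superpositions of elementary arithmetic functions. *Journal of Applied and Industrial Mathematics*, 1, 2007.

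S. Mazzanti. Plain bases for classes of primitive recursive functions. *Mathematical Logic Quarterly*, 48, 2002.

S. T. Piantadosi. One parameter is always enough. *AIP Advances*, 8, 2018.

M. Prunescu, L. Sauras-Altuzarra, and J. M. Shunia. A minimal substitution basis for the Kalmár elementary functions. Preprint, 2025.

D. Richardson. Some undecidable problems involving elementary functions of a real variable. *Journal of Symbolic Logic*, 33, 1968.

M. Schmidt and H. Lipson. Distilling free-form natural laws from experimental data. *Science*, 324, 2009.

S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory*, 8, 2016.

J. Song, Q. Lu, B. Tian, J. Zhang, J. Luo, and Z. Wang. Prove symbolic regression is NP-hard by symbol graph. arXiv:2404.13820, 2024.

M. Virgolin and S. P. Pissis. Symbolic regression is NP-hard. *Transactions on Machine Learning Research*, 2022. arXiv:2207.01018.
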